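# SECOND ORDER MEAN EFFICIENCY OF A SELECTION OF THE NUMBER OF REGRESSION VARIABLES

Claude

*Autonomous unpublished manuscript*

## Summary

We consider nested normal regression models with unknown variance. The risk curve is assumed regular: it is close to a parabola near its minimum point $k^*$, grows away from that point, and satisfies certain size restrictions. The risks of the FPE, AIC and $C_p$ procedures then exceed that of the best fixed model by a term of order $k^{*1/3}$, whose constant is found exactly. Under the same assumptions, a procedure which reverses the local fluctuations of $C_p$ has mean efficiency greater than one for all large samples. Its gain is the largest that can be attained uniformly over regression functions with nearly the same risk curve.

*Key words:* Selection of variables, mean efficiency, second order efficiency, Chernoff's distribution.

## 1. Introduction

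Shibata [16] defined the mean efficiency of a selection as the smallest risk of a fixed model divided by the risk of the selection. For problems whose optimal risk diverges, he showed under a summability condition that it cannot exceed 1 in the limit. He also showed that the FPE (Akaike [1]), AIC (Akaike [2]) and $C_p$ (Mallows [14]) procedures attain this limit. In his simulations, however, $C_p$ reaches only 0.92 when the best model has 74 variables.

This raises two questions. How fast does the mean efficiency approach 1? And must a procedure based on the data approach 1 from below?

We answer both for nested models with a regular risk curve, in the sense of Section 2. In a unit $\Delta$ of order $k^{*1/3}$, the excess over the risk of the best fixed model is asymptotically

- $7/3$ for the FPE, AIC and $C_p$ procedures;
- $-3^{-1/3}$ for a new procedure, and this is the local minimax value;
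- $-3^{1/3}$ for the unobservable choice which minimizes the actual loss.

The loss of the best fixed model itself fluctuates on the larger scale $k^{*1/2}$. These terms are therefore hidden in the ratio used for efficiency in probability (Shibata [15]), and they emerge when expectations are taken.

For arbitrary coefficients, the oracle inequalities of Kneip [12] bound the excess risk of $C_p$ by a multiple of the square root of the optimal risk; see also Golubev [4]. The closest work is that of Maillard [13]. In density estimation, he approximates hold-out and incomplete cross-validation criteria near the optimum by a convex function plus a Brownian motion, and he leaves second order risk statements for future work.

In kernel smoothing, the cross-validated and the loss-minimizing bandwidths are known to be negatively correlated (Härdle, Hall and Marron [8]). Hall and Johnstone [7] constructed efficient estimates of the latter. Our procedure exploits an analogous correlation, but here the criterion is not differentiable and the limits are not normal. Averaging of models can improve on the best fixed model even to first order (see Cui and Yang [3]). Every procedure considered here returns the least squares fit of a single model.

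Let $y=X\beta+\text{error}$ consist of $n$ observations with independent $N(0,\sigma^2)$ errors. Model $k$ uses the first $k$ variables, $0\le k\le K$, and is of full rank. Our procedures are scale invariant, so we measure everything in units in which $\sigma=1$. Choose an orthonormal basis of $\mathbb R^n$ whose first $k$ vectors span model $k$, for each $k\le K$. In this basis $y$ has coordinates

$$z_i=\theta_i+e_i,\qquad i=1,\dots,n,$$

where the $e_i$ are independent $N(0,1)$ and $\theta$ may depend on $n$. The squared loss, the risk and the residual sum of squares of model $k$ are

$$L(k)=\sum_{i\le k}e_i^2+\sum_{i>k}\theta_i^2,\qquad R(k)=k+\sum_{i>k}\theta_i^2,\qquad \mathrm{RSS}(k)=\sum_{i>k}z_i^2 .$$

Let $k^*$ minimize $R$. For a selection $\tilde k$ put

$$\operatorname{eff}(\tilde k)=\frac{R(k^*)}{\mathrm E\,L(\tilde k)},\qquad \operatorname{ex}(\tilde k)=\mathrm E\,L(\tilde k)-R(k^*).$$

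The $C_p$ procedure minimizes

$$C(k)=\mathrm{RSS}(k)+2ks^2,\qquad s^2=\mathrm{RSS}(K)/(n-K).$$

The FPE, the AIC and Shibata's $S_n$ minimize $\log \mathrm{RSS}(k)+g(k/n)$, with $g(x)=\log\{(1+x)/(1-x)\}$, $2x$ and $\log(1+2x)$ respectively.

Let $W$ be a two-sided standard Brownian motion, and let $Z$ be the almost surely unique maximum point of $W(v)-v^2$. The law of $Z$ is Chernoff's distribution, and $\gamma=\mathrm E Z^2=0.26356\ldots$ (Groeneboom and Wellner [6]). We use the identity $\mathrm E\,W(Z)=4\gamma$ (Groeneboom [5]; Janson [9], (1.7) and (1.8)). By scaling, for real $b\ne0$ the minimum point $U$ of $v^2-bW(v)$ satisfies

$$\mathrm E\,U^2=|b|^{4/3}\gamma,\qquad \mathrm E\,bW(U)=4|b|^{4/3}\gamma. \tag{1.1}$$

Below, $B$ denotes a constant which may change from line to line, and inequalities are asserted for large $n$.

## 2. The second order term for the usual procedures

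Given an integer $\kappa=\kappa_n$, write

$$u=k-\kappa,\qquad r(k)=R(k)-R(\kappa),\qquad w(k)=\min(u^2/\kappa,\,|u|).$$

We call the sequence of problems *regular* if there are integers $\kappa\to\infty$, numbers $\ell\asymp\kappa$, a constant $c>0$ and $\epsilon_n\to0$ such that

**(R1)** $|r(k)-u^2/\ell|\le\epsilon_n(\kappa^{1/3}+\kappa^{-1/3}|u|)$ for $|u|\le2\kappa^{3/4}$;

**(R2)** $r(k)\ge c\,w(k)-\epsilon_n\kappa^{1/3}$ for $0\le k\le K$;

**(R3)** $2\kappa\le K=o(n)$, $\ \kappa^{1/3}R(\kappa)=o(n)$ and $\|\theta\|^2=O(n)$.

We may and do take $\epsilon_n\ge\kappa^{-1/6}$. By (R2), $k^*=\kappa+o(\kappa^{2/3})$ and $R(k^*)=R(\kappa)+o(\kappa^{1/3})$. Put

$$d=\ell^{1/3},\qquad \Delta=6^{2/3}\gamma\,d .$$

The conditions concern only partial sums of the $\theta_i^2$, and no monotonicity is required. For example, suppose that uniformly in $i\le n$

$$\theta_i^2=n\,i^{-p}\{c_i+O(i^{-\nu})\},\qquad p>4/3,\quad 1/3<\nu\le1/2, \tag{2.1}$$

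where $c_i\ge0$ is periodic with mean $\bar c>0$. Take $\kappa=\lfloor(\bar cn)^{1/p}\rfloor$, $\ell=2\kappa/p$ and $2\kappa\le K=o(n)$. For $|u|\le\kappa/2$, summation by parts gives

$$r(k)=\int_\kappa^k\{1-(\kappa/x)^p\}\,dx+O(1+|u|\kappa^{-\nu}).$$

This yields (R1), and (R2) in that range. Beyond that range $r$ grows at least linearly, up to a bounded term. Finally $R(\kappa)\sim p\kappa/(p-1)$, which gives (R3).

**THEOREM 2.1.** *Assume regularity. If $\hat k$ is selected by $C_p$, FPE, AIC or $S_n$, then*

$$\operatorname{ex}(\hat k)/\Delta\to 7/3 .$$

*Furthermore,*

$$\{\mathrm E\min_kL(k)-R(k^*)\}/\Delta\to-3^{1/3}.$$

The second statement is the sharp form, under regularity, of the lower bound in Theorem 2.1 of [16]. Like that bound, it applies even to selections which know $\beta$.

Let $\sum^k$ mean $\sum_{\kappa<i\le k}$ if $k\ge\kappa$, and $-\sum_{k<i\le\kappa}$ otherwise. Put

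$$Q(k)=\sum\nolimits^k(e_i^2-1),\qquad A(k)=\sum\nolimits^k\theta_ie_i,\qquad S=Q+2A,\qquad N=|Q|+2|A| .$$

Then

$$\begin{aligned}L(k)-L(\kappa)&=r(k)+Q(k),\\ \mathrm{RSS}(k)-\mathrm{RSS}(\kappa)+2u&=r(k)-S(k),\\ C(k)-C(\kappa)&=r(k)-S(k)+2(s^2-1)u .\end{aligned} \tag{2.2}$$

Under regularity it follows that $\operatorname{ex}(\tilde k)=\mathrm E\,(r+Q)(\tilde k)+o(d)$ for every selection.

**LEMMA 2.1.** *For any $\theta$, $\kappa$ and $0<t\le1/4$, there is a variable $\xi_t\ge0$ with $\Pr(\xi_t>x)\le8e^{-x}$ such that, for all $k$,*

$$N(k)\le t\{|r(k)|+3|u|\}+3\xi_t/t .$$

PROOF. Let $V(k)=|\sum^k\theta_i^2|$, so that $V(k)\le|u|+|r(k)|$. We have $\log\mathrm E\exp\{\pm t(e_i^2-1)\}\le2t^2$. Hence

$$\exp(\pm tQ-2t^2|u|)\qquad\text{and}\qquad\exp(\pm tA-t^2V/2)$$

are supermartingales as $k$ moves away from $\kappa$ in either direction. Let $\xi_t$ be the logarithm of the largest value taken by these eight processes. The maximal inequality gives its tail bound. By definition, $|Q|\le2t|u|+\xi_t/t$ and $2|A|\le tV+2\xi_t/t$. ∎

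From now on $\xi$ denotes $\xi_t$ with $t=\kappa^{-1/3}$.

**LEMMA 2.2.** *Assume regularity. For each $\eta>0$ there is $B_\eta$ such that, for all $k$,*

$$N(k)+\kappa^{-1/3}|u|+u^2/n\le\eta\,r(k)+B_\eta\kappa^{1/3}(1+\xi). \tag{2.3}$$

*Suppose that a possibly random $k$ satisfies, for some $b\ge0$,*

$$r(k)\le B\{N(k)+\kappa^{-1/3}|u|+u^2/n+\kappa^{1/3}+b\}. \tag{2.4}$$

*Then $|r(k)|+N(k)+w(k)\le B\{\kappa^{1/3}(1+\xi)+b\}$. If $b=0$, then also $|u|\le B\kappa^{2/3}(1+\xi)$.*

PROOF. For fixed $\eta'>0$ we have $\kappa^{-1/3}|u|\le\eta'w+\kappa^{1/3}/\eta'$, and also $u^2/n\le(K/n)w$. By (R2), $cw\le r+\kappa^{1/3}$ and $|r|\le r+2\kappa^{1/3}$. These inequalities and Lemma 2.1 give (2.3).

Inserting (2.3) in (2.4), with $\eta$ small, bounds $r(k)$. The other bounds then follow from (2.3) and (R2). ∎

**LEMMA 2.3.** *Assume regularity and fix $\lambda\ne0$. Suppose that $\tilde k-\kappa=O_p(d^2)$, that $(r+Q)(\tilde k)/d$ is uniformly integrable, and that for every $M$*

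$$(r-\lambda S)(\tilde k)\le\min_{|u|\le Md^2}(r-\lambda S)(k)+o_p(d). \tag{2.5}$$

*Then*

$$\operatorname{ex}(\tilde k)/\Delta\to|\lambda|^{4/3}\{1+4/(3\lambda)\}. \tag{2.6}$$

*Regularity also implies*

$$\mathrm E\min_k(r+Q)/\Delta\to-3^{1/3},\qquad \mathrm E\min_k(r+S/3)/\Delta\to-3^{-1/3}. \tag{2.7}$$

PROOF. Put $k=\kappa+\lfloor d^2v\rfloor$, with $v$ in a bounded interval. By (R1), $r(k)/d\to v^2$ uniformly. In this range $V(k)=|u|+O(d)$, and $\theta_i^2=1-r(i)+r(i-1)=O(d)$.

The summands $e_i^2-1$ and $\theta_ie_i$ are uncorrelated, and after division by $d$ they satisfy Lyapunov's condition. By the invariance principle, $(Q,A)/d$ converges weakly to $(\sqrt2W_1,W_2)$, where $W_1,W_2$ are independent Brownian motions. Equivalently,

$$(S,Q)/d\ \Rightarrow\ \Big(\sqrt6\,W,\ \tfrac13\sqrt6\,W+\tfrac2{\sqrt3}W'\Big),$$

with $W'$ a Brownian motion independent of $W$.

The sequence $(\tilde k-\kappa)/d^2$ is tight. By (2.5), any limit of it, taken jointly with these processes, minimizes $v^2-\lambda\sqrt6W(v)$. It therefore equals the unique minimum point $U$; this is the usual argmax argument (Kim and Pollard [11]). Uniform integrability gives

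$$\operatorname{ex}(\tilde k)/d\to\mathrm E\,U^2+\tfrac13\mathrm E\,\sqrt6\,W(U),$$

because $\mathrm E\,W'(U)=0$. Now (1.1) with $b=\lambda\sqrt6$ gives (2.6).

The minimum points of $r+Q$ and of $r+S/3$ satisfy $r\le N$. By Lemma 2.2 they lie within $O_p(d^2)$ of $\kappa$, and the minima divided by $d$ are uniformly integrable. By (1.1) the limiting means are $-3|b|^{4/3}\gamma$, with $b^2=2$ and $b^2=2/3$ respectively. This is (2.7). ∎

PROOF OF THEOREM 2.1. The second statement follows from (2.2) and (2.7). For the first, let $G$ be the event

$$|\mathrm{RSS}(k)-\mathrm E\,\mathrm{RSS}(k)|\le n^{3/5}\quad\text{for all }k\le K .$$

Since $\|\theta\|^2=O(n)$, the exponential bound for noncentral chi-square variables gives $\Pr(G^c)\le Bn\exp(-n^{1/5}/B)$. Every loss is at most $\|e\|^2+\|\theta\|^2$. By the Schwarz inequality, $G^c$ therefore contributes $o(1)$ to the expected loss of any selection.

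We have $\mathrm E\,\mathrm{RSS}(k)=n-2k+R(k)$, $\ k\le R(k)$ and $\sum_{i>K}\theta_i^2\le R(k)$. Thus on $G$, for all $k$,

$$|\mathrm{RSS}(k)/n-1|+|s^2-1|\le B\{R(k)/n+n^{-2/5}\}. \tag{2.8}$$

We claim that on $G$, for each of the four procedures and all $k$,

$$(r-S)(\hat k)-(r-S)(k)\le B|\hat k-k|\Big\{\frac{R(k)+|\hat k-k|}n+n^{-2/5}\Big\}. \tag{2.9}$$

For $C_p$ this is immediate from (2.2) and (2.8). For the other three, $g'(x)=2+O(x)$, so that

$$\begin{aligned}\mathrm{RSS}(\hat k)-\mathrm{RSS}(k)&\le\mathrm{RSS}(k)\{e^{g(k/n)-g(\hat k/n)}-1\}\\&=2(k-\hat k)\frac{\mathrm{RSS}(k)}n\Big\{1+O\Big(\frac{k+\hat k}n\Big)\Big\}.\end{aligned}$$

Adding $2(\hat k-k)$ and using (2.8) gives (2.9).

By (R3), $R(\kappa)/n+n^{-2/5}=o(\kappa^{-1/3})$. So (2.9) with $k=\kappa$ shows that $\hat k$ satisfies (2.4) on $G$, with $b=0$. Lemma 2.2 gives the tightness and the uniform integrability required in Lemma 2.3.

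Uniformly for $|u|\le Md^2$, the right side of (2.9) is then $O_p(\kappa^{2/3})\,o_p(\kappa^{-1/3})=o_p(d)$. Hence (2.5) holds with $\lambda=1$, and (2.6) completes the proof. ∎

The proof splits $7/3$ into two parts. The part $1$ is the cost of missing $k^*$. The larger part $4/3$ arises because a downward fluctuation of the criterion indicates an upward fluctuation of the loss.

## 3. A selection with mean efficiency greater than one

The right side of (2.6) is smallest at $\lambda=-1/3$, where it is negative. This suggests keeping the trend of the $C_p$ curve and multiplying its fluctuations by $-1/3$.

Let $\hat k$ be the $C_p$ selection and put $h=\lfloor\hat k^{3/4}\rfloor$. Let $P$ be the polynomial of degree at most two which agrees with $C$ at $\hat k-h$, $\hat k$ and $\hat k+h$. Call $k$ *eligible* if

$$|k-\hat k|\le h\qquad\text{and}\qquad C(k)\le C(\hat k)+hs^2 .$$

The *reflected selection* $\check k$ minimizes

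$$4P(k)-C(k)$$

over the eligible $k$. If $h=0$ or $\hat k+h>K$, put $\check k=\hat k$. The procedure uses none of $\sigma$, $\kappa$ and $\ell$. The second condition of eligibility protects it when regularity fails.

**THEOREM 3.1.** (i) *Under regularity,*

$$\operatorname{ex}(\check k)/\Delta\to-3^{-1/3}.$$

*In particular, $\operatorname{eff}(\check k)>1$ for all large $n$.*

(ii) *Without regularity, $\operatorname{eff}(\check k)\to1$ provided that $K=o(n)$, $\|\theta\|^2=O(n)$ and $R(k^*)\to\infty$.*

For nested models, $R(k^*)\to\infty$ is equivalent to condition (2.1) of [16].

PROOF. (i) Let $\xi'$ be $\xi_t$ with $t=\kappa^{-3/8}$, and put

$$F=G\cap\{\max(\xi,\xi')\le\log^2\kappa\}.$$

On $G$ we have $s^2-1=o(\kappa^{-1/3})$, by (2.8).

We first dispose of $G\setminus F$. Since $C(\check k)\le C(\kappa)+hs^2$, the selection $\check k$ satisfies (2.4) on $G$ with $b=h$. Also $h\le\hat k\le B\kappa(1+\xi)$ on $G$. Lemma 2.2 gives $|(r+Q)(\check k)|\le B\kappa(1+\xi)$ there. As $\Pr(G\setminus F)\le16\exp(-\log^2\kappa)$, this event contributes $o(1)$ to the expectation.

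All the following estimates are uniform on $F$. By the proof of Theorem 2.1, $|\hat k-\kappa|\le B\kappa^{2/3}\log^2\kappa$. Hence $h\sim\kappa^{3/4}$, and the window $|k-\hat k|\le h$ contains $\kappa$ and lies in $|u|\le2\kappa^{3/4}$.

Write $C(k)-C(\kappa)=u^2/\ell+D(k)$. In the window, Lemma 2.1 gives $|S(k)|\le B\kappa^{3/8}\log^2\kappa$. Together with (R1) and (2.2), this shows that

$$\max|D(k)|=o(\kappa^{5/12}).$$

Now $P(k)-C(\kappa)-u^2/\ell$ is the quadratic interpolant of $D$ at the three nodes. Its derivative in the window is at most $4\max|D|/h=o(\kappa^{-1/3})$ in absolute value. Therefore

$$P(k)-P(\kappa)=u^2/\ell+o(\kappa^{-1/3})|u|.$$

Using (R1) and (2.2) once more, we obtain throughout the window

$$(4P-C)(k)-(4P-C)(\kappa)=3r(k)+S(k)+o(\kappa^{1/3}+\kappa^{-1/3}|u|). \tag{3.1}$$

Fix $M$. Every $k$ with $|u|\le Md^2$ is eligible, because it lies in the window and Lemma 2.2 gives

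$$C(k)-C(\hat k)\le B\kappa^{1/3}\log^2\kappa<hs^2 .$$

Comparing $\check k$ with $\kappa$ in (3.1) shows that $\check k$ satisfies (2.4) on $F$ with $b=0$. This gives tightness and uniform integrability. Comparing $\check k$ with every $k$ such that $|u|\le Md^2$ then gives (2.5) with $\lambda=-1/3$. The result follows from (2.6).

(ii) Take $\kappa=k^*$, so that $0\le r(k)\le R(k)$ and $|u|\le R(k)$. For fixed $t<1/8$, Lemma 2.1 gives

$$N(k)\le4tR(k)+3\xi_t/t .$$

The bounds for $G^c$ and (2.8) did not use regularity. On $G$ they give $s^2\le B$ and

$$|s^2-1|\,|u|\le B\{R(\kappa)K/n+n^{-2/5}R(k)\}=o(1)R(k).$$

By (2.2), on $G$ the inequality $C(k)\le C(\kappa)+b$ therefore implies

$$\{1-4t-o(1)\}R(k)\le R(\kappa)+3\xi_t/t+b .$$

Taking $k=\hat k$ and $b=0$ gives $\mathrm E\{R(\hat k);G\}=O(R(\kappa))$. Next take $k=\check k$ and $b=hs^2\le BR(\hat k)^{3/4}$. By Jensen's inequality, $\mathrm E(b;G)=o(R(\kappa))$, so

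$$\limsup\mathrm E\{R(\check k);G\}/R(\kappa)\le1/(1-4t).$$

Since $|\operatorname{ex}(\check k)|\le\mathrm E\{(r+N)(\check k);G\}+o(1)$, we get

$$\limsup|\operatorname{ex}(\check k)|/R(\kappa)\le8t/(1-4t).$$

Let $t\to0$. ∎

## 4. Optimality of the gain

There remains a gap between $-3^{-1/3}$ and the value $-3^{1/3}$ available to someone who knows the loss. The next theorem shows that no selection can narrow it uniformly, even if the risk curve and $\sigma$ are known in advance.

Given a regular sequence $\theta$, define

$$\Theta_n=\Big\{\theta':\ \max_{0\le k\le K}|R_{\theta'}(k)-R_\theta(k)|\le\delta_n\kappa^{1/3}\Big\},$$

where $\delta_n\to0$ and $\delta_n\ge3\epsilon_n^{1/2}$.

**THEOREM 4.1.** *For a regular sequence $\theta$,*

$$\lim_{n\to\infty}\ \inf_{\tilde k}\ \sup_{\theta'\in\Theta_n}\operatorname{ex}_{\theta'}(\tilde k)/\Delta=-3^{-1/3}.$$

*The infimum is over all, possibly randomized, selections based on the data, which may depend on $\theta$ and $\sigma$. The reflected selection attains the limit.*

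PROOF. Every sequence $\theta'\in\Theta_n$ is regular with the same $\kappa$, $\ell$ and $c$. Hence Theorem 3.1(i), (2.3) and (2.7) hold uniformly on $\Theta_n$. It remains to prove the lower bound, which we do by averaging over a prior.

*The prior.* Put

$$m=\lceil\epsilon_n^{1/2}\kappa^{1/3}\rceil,\qquad M=\epsilon_n^{-1/4},\qquad J=\lceil M\kappa^{2/3}/m\rceil .$$

Then $\kappa^{1/4}\le m=o(d)$ and $Jm\le2\kappa^{3/4}$. Divide the indices $\kappa-Jm<i\le\kappa+Jm$ into $2J$ consecutive blocks of length $m$. For a block $H$ let $\rho^2=\sum_{i\in H}\theta_i^2$. The increment of $r$ across $H$ is $m-\rho^2$, so (R1) gives, uniformly in $H$,

$$\rho^2/m=1+O(M\kappa^{-1/3}+M\epsilon_n^{1/2})=1+O(\epsilon_n^{1/4}). \tag{4.1}$$

Independently for each block, draw $\theta'_H$ uniformly from the sphere of radius $\rho$. Leave the other coordinates unchanged. This alters only the first $K$ regression coefficients.

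The risk curve is unchanged at the ends of the blocks and outside them. Elsewhere it changes by at most $2m$. Thus $\theta'\in\Theta_n$. For the rest of the proof $r,Q,A,S$ refer to $\theta'$, and $\mathrm E$ includes the prior. We must bound $\mathrm E\,(r+Q)(\tilde k)$ from below.

*An identity for one block.* Put $q=\|e_H\|^2-m$ and $a=\langle\theta'_H,e_H\rangle$, and let $x=\rho\|z_H\|$. Given $z$, the variable $\tau=\langle\theta'_H,z_H\rangle/x$ has density proportional to $(1-\tau^2)^{(m-3)/2}e^{x\tau}$ on $(-1,1)$. Integrating the derivative of $(1-\tau^2)^{(m-1)/2}e^{x\tau}$ gives

$$\mathrm E\{x^2-(x\tau)^2-(m-1)x\tau\mid z\}=0 .$$

Substitute $x\tau=\rho^2+a$ and $x^2=\rho^2(\rho^2+2a+m+q)$. The result is

$$Y_H:=\mathrm E(q-a\mid z)=\rho^{-2}\,\mathrm E\{(m-1-\rho^2)a+a^2-\rho^2\mid z\}.$$

Since $a$ is $N(0,\rho^2)$, Jensen's inequality and (4.1) yield

$$\mathrm E\,Y_H^2\le(m-1-\rho^2)^2/\rho^2+2=O(m\epsilon_n^{1/2}).$$

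The $Y_H$ are independent and have mean zero. At a block end $k$, the variable $Y(k)=\mathrm E\{(Q-A)(k)\mid z\}$ is a signed partial sum of them. By Doob's inequality,

$$\mathrm E\max|Y(k)|=O\{(Jm\epsilon_n^{1/2})^{1/2}\}=O(\epsilon_n^{1/8}\kappa^{1/3})=o(d). \tag{4.2}$$

*The lower bound.* Let $I$ be the event $|\tilde k-\kappa|\le Jm$. Outside $I$, (2.3) and (R2) give

$$(r+Q)(\tilde k)\ge\kappa^{1/3}\{cM^2/2-B(1+\xi)\}.$$

Since $M\to\infty$, it follows that $\mathrm E\{(r+Q)(\tilde k);I^c\}\ge-o(d)$.

On $I$, replace $\tilde k$ by a nearest block end $\bar k$. This changes the loss by at most $\max_H(\rho^2+\|e_H\|^2)$, whose mean is $O(m+\log J)=o(d)$.

We have $Q=S/3+\tfrac23(Q-A)$. Both $\bar k$ and $I$ depend only on $z$ and on an independent randomization. Thus, by (4.2),

$$\begin{aligned}\mathrm E\{(r+Q)(\bar k);I\}&=\mathrm E\{(r+S/3)(\bar k)+\tfrac23Y(\bar k);I\}\\&\ge\mathrm E\min_k(r+S/3)-o(d).\end{aligned}$$

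In the last step we used that the minimum is nonpositive. By the uniform version of (2.7), the right side is $-3^{-1/3}\Delta+o(d)$. None of the error terms depends on $\tilde k$, and the proof is complete. ∎

Some condition on the risk curve is needed for a mean efficiency above one. The following Bayes argument is in the spirit of Kempthorne's [10] proof that selection procedures are admissible.

Let the $\theta_i$ be independent $N(0,g_i)$, with $g_i=ni^{-p}$ and $p>1$. Put $\kappa=\lfloor n^{1/p}\rfloor$ and suppose $K\ge2\kappa$. Then

$$\mathrm E\{L(i)-L(i-1)\mid z\}=z_i^2(1-g_i)/(1+g_i),$$

so the fixed model $\kappa$ is a Bayes selection. Under this prior, $r(\kappa+\lfloor\kappa^{2/3}\rfloor)/\kappa^{1/3}$ has a nondegenerate normal limit. Hence the mean of $R(\kappa)-R(k^*)$ is at least a positive multiple of $\kappa^{1/3}$. The same is then true of the average excess risk of every selection.

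We end with a numerical comparison. For the power law (2.1), Theorem 2.1 gives

$$\frac1{\operatorname{eff}(\hat k)}-1\sim\frac73\,72^{1/3}\gamma\,\frac{p-1}{p^{4/3}}\;k^{*-2/3}. \tag{4.3}$$

The coefficient of $k^{*-2/3}$ is largest at $p=4$, where it equals $1.209$. It varies by less than 3 per cent over $3\le p\le6$.

In Table 1 of [16], $k^*$ rises from 3 to 74 as $\sigma$ falls from 6 to 0.01. Under a power law $k^*\propto\sigma^{-2/p}$, so this corresponds to $p\approx4$. That experiment has $n=400$ and $K=163$, and the comparison below is an illustration rather than a consequence of the theorem.

**Table 1.** Mean efficiency of $C_p$: simulations of [16] and the approximation $1/(1+1.209\,k^{*-2/3})$

| $\sigma$ | 0.01 | 0.05 | 0.10 | 0.20 | 0.50 | 1.00 | 2.00 | 4.00 | 6.00 |
|---|---|---|---|---|---|---|---|---|---|
| $k^*$ | 74 | 44 | 34 | 24 | 14 | 9 | 6 | 4 | 3 |
| simulated | 0.92 | 0.90 | 0.89 | 0.87 | 0.86 | 0.82 | 0.72 | 0.68 | 0.51 |
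| approximation | 0.94 | 0.91 | 0.90 | 0.87 | 0.83 | 0.78 | 0.73 | 0.68 | 0.63 |

The approximation is within 0.04 of the simulated value in all 22 rows of the original table with $k^*\ge4$. For comparison, the control column of that table, whose true value is 1, ranges from 0.95 to 1.04. Our theory assumes $K=o(n)$, and it does not account for the poor performance of $S_n$ in that experiment.

For the reflected selection with $p=4$, Theorem 3.1 gives $\operatorname{eff}(\check k)-1\sim0.359\,k^{*-2/3}$. This is an asymptotic statement. We have not determined how large $k^*$ must be for the gain to appear.
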